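# Population Recovery From Unknown Noise: Volume Regularization, Identifiability, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy population recovery, a distribution on $K$ unknown $M$-bit strings must be recovered from samples whose bits are flipped independently. Known flip rates allow recovery in polynomial time. When every position has its own unknown rate, the best algorithm takes quasi-polynomial time, and different populations can generate identical data. This work determines the cost of unknown rates that are bounded away from $1/2$. First, we show that a convex, log-determinant-regularized criterion recovers the population whenever no two of its strings are adjacent. It also recovers every flip rate when the minimum distance is three. Both thresholds are exact, and $\mathrm{poly}(K/\varepsilon)\log M$ samples suffice for error $\varepsilon$. Second, we recover the true parameters in time $(MK/\varepsilon)^{O(\log K)}$. We prove that statistical-query algorithms need complexity $M^{\Omega(\log K)}$, even on identifiable instances whose flip rates are all below one percent.

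## 1 Introduction

Suppose that $M$ annotators each answer a different yes/no question about an item. Items come in $K$ unknown types, and each type has its own string of correct answers. Every annotator errs at an individual rate. We wish to learn the strings and their frequencies from the noisy answers alone.

This is *noisy population recovery* (Kearns et al., 1994; Wigderson & Yehudayoff, 2012). For known noise, De et al. (2016) gave a polynomial-time algorithm. Lovett & Zhang (2017) allowed an unknown rate at each position and gave a quasi-polynomial-time algorithm.

**Challenges.** Two questions remain. The first is identifiability. Variation in a bit may come from the population or from the annotator, so parameters that fit the data need not be the true ones. Redundant annotation would resolve this, but here no question is asked twice. The second is whether quasi-polynomial time is necessary when the noise is mild.

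Ibrahim, Nguyen & Fu (2023) faced a similar ambiguity in learning from crowdsourced labels. Their key idea is that, when the clean factor is sufficiently scattered, a determinant inequality separates it from every re-mixed version. A log-determinant regularizer then selects the ground truth. Their argument needs item features and many different class posteriors. Population recovery has no features and a single clean distribution. We show that the idea still applies, through a different determinant inequality.

**Contributions.** We prove the following.

- **Exact Identifiability Thresholds.** Minimum Hamming distance two identifies the population, and distance three also identifies the rates. A convex criterion finds them. No sparsity, rank or genericity condition is needed.
- **Polynomial Sample Complexity.** Identification is polynomially stable, uniformly in $M$ and with no lower bound on the weights. Unknown noise therefore costs only polynomially many samples.
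- **Matching Computational Bounds.** We recover the true parameters in time $(MK/\varepsilon)^{O(\log K)}$. A statistical-query lower bound matches the exponent of $M$. In that model, it rules out polynomial-time recovery from unknown noise.

**Notation.** Conventions and cited results are collected in Sec. A of the supplementary material, which also contains all proofs.

## 2 Background

A *population* is a probability vector $\pi$ indexed by $\{0,1\}^M$. It is *$K$-sparse* if it has at most $K$ nonzero entries. Annotator $m$ flips bit $m$ with probability $(1-\mu_m)/2$, where $\mu_m\in(0,1]$. Its confusion matrix is

$$A(\mu_m)=\frac12\begin{bmatrix}1+\mu_m&1-\mu_m\\1-\mu_m&1+\mu_m\end{bmatrix},\qquad \det A(\mu_m)=\mu_m .$$

Write $T_\mu=A(\mu_1)\otimes\cdots\otimes A(\mu_M)$ and $\mathsf{vol}(\mu)=\prod_m\mu_m$. We observe independent samples from

$$P=T_{\mu^\natural}\pi^\natural, \tag{1}$$

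where both $\mu^\natural$ and $\pi^\natural$ are unknown. The one-coin version of the model of Dawid & Skene (1979) is the special case whose only strings are $0\cdots0$ and $1\cdots1$.

**The Identifiability Challenge.** The matrix $T_\rho$ is defined for every positive vector $\rho$, and $P=T_{\mu^\natural/\rho}(T_\rho\pi^\natural)$. Noise can thus be moved into the population at some positions and out of it at others.

**Existing Approaches.**

- *Population recovery.* Wigderson & Yehudayoff (2012), Lovett & Zhang (2015) and De et al. (2016) assume known noise. Lovett & Zhang (2017) is the closest work on our problem. Because of the ambiguity above, no algorithm can return the true population on every instance. We characterize the supports on which this is always possible.
- *Mixtures of product distributions.* Model (1) is such a mixture. Identification through Kruskal's theorem (Kruskal, 1977; Allman et al., 2009) needs rank conditions that force $K=O(2^{M/2})$. Gordon et al. (2021) use positions at which all $K$ components have distinct means, whereas each position in (1) has only two. Chen & Moitra (2019) learn the observed distribution, rather than its parameters, in time $O_K((M/\varepsilon)^{O(K^2)})$.
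- *Volume criteria.* Fu et al. (2015), Li et al. (2021) and Ibrahim et al. (2023) identify a matrix factorization when the columns of one factor are sufficiently scattered. That factor must have full row rank. In (1), it is a single column.

**Other Related Works.** For a *known* stabilizer code, distance conditions allow error rates to be estimated from syndromes (Wagner et al., 2022). Our set of strings is unknown and need not be linear. Our criterion is a Kempf–Ness function (Kempf & Ness, 1979), and supports without adjacent points are the *free* supports of invariant theory (Franz, 2002). We borrow that convexity mechanism. To our knowledge, it has not been applied to unknown noise.

## 3 Identifiability via Volume Regularization

The following condition replaces the sufficiently scattered condition.

**Definition 1.** A vector indexed by $\{0,1\}^M$ is *$d$-scattered* if any two distinct strings in its support differ in at least $d$ positions.

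In a 2-scattered population, each clean bit is determined by the other clean bits. If those bits were available as features, every item would be an anchor point. They are, however, corrupted by the channels that we are trying to learn. The next inequality handles all channels at once.

**Lemma 1.** *If $v$ is 2-scattered and $\rho\in(0,\infty)^M$, then*

$$\langle v,T_\rho v\rangle\ \ge\ \mathsf{vol}(\rho)^{1/2}\,\|v\|_2^2 .$$

*If $v\neq0$ is 3-scattered, equality holds only for $\rho=(1,\dots,1)$.*

This suggests the following criterion:

$$\boxed{\ \underset{\mu\in(0,\infty)^M}{\text{minimize}}\quad J(\mu)=\log\|T_\mu^{-1}P\|_2^2+\sum_{m=1}^M\log\det A(\mu_m).\ } \tag{2}$$

**Theorem 1.** *Let $\pi^\natural$ be 2-scattered and $\mu^\natural\in(0,1]^M$. Then $J$ is convex in $\log\mu$ and is minimized at $\mu^\natural$. Moreover:*

*(a) Every minimizer $\widehat\mu$ satisfies $T_{\widehat\mu}^{-1}P=\pi^\natural$. No other 2-scattered population generates $P$ under any flip rates in $[0,1/2)$.*

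*(b) If $\pi^\natural$ is 3-scattered, then $\mu^\natural$ is the only minimizer.*

The proof is in Sec. B. The criterion uses no knowledge of the strings or of their number, which can be as large as $2^{M-1}$. For the strings $000$ and $111$, part (b) is the classical fact that three annotators determine one another's error rates. The theorem shows that every single-error-correcting code has this property, even when the code is unknown.

Neither threshold can be lowered, and the symmetry of the flips is essential.

**Proposition 1.** *Let $\Gamma\subseteq\{0,1\}^M$.*

*(a) If $\Gamma$ contains two adjacent strings, then two different populations on $\Gamma$ generate the same $P$ under suitable rates.*

*(b) If $\Gamma$ contains two strings at distance two, then some population on $\Gamma$ generates the same $P$ under two different rate vectors.*

*(c) Suppose that the rates of $0\to1$ and $1\to0$ errors may differ. Then, for every $d$, there are two $d$-scattered populations with different support sizes that generate the same distribution, with all error rates at most $3/7$.*

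Hence all populations on $\Gamma$ are identifiable exactly when $\Gamma$ has minimum distance at least two. The condition is necessary even if $\Gamma$ is known, and sufficient even if it is not.

For finite samples, we bound the noise by a constant, as the polynomial-time result of De et al. (2016) does.

**Assumption 1.** All rate vectors lie in $[\mu_0,1]^M$ for a known constant $\mu_0\in(0,1)$.

Constants denoted by $C$, or hidden in $O(\cdot)$, depend only on $\mu_0$.

**Corollary 1.** *Under Assumption 1, the empirical version of (2) recovers any 2-scattered population to $\ell_1$ error $\varepsilon$, with probability $0.9$, in time $2^{O(M)}\mathrm{poly}(1/\varepsilon)$. This is polynomial in $K/\varepsilon$ when $K=2^{\Omega(M)}$.*

**Remark 1.** Theorem 1 extends to labels in an abelian group of order $q$. Each annotator may add noise from any symmetric law that has mass above $1/2$ at zero. The confusion matrices are then positive definite and commute. Their logarithms are translation invariant, with constant diagonal $q^{-1}\log\det A_m$. The proof in Sec. B applies with weight $2/q$ on the regularizer and with $\log A_m$ in place of $\log\mu_m$.

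## 4 Identifiability From Polynomially Many Samples

When $M\gg\log K$, inverting $T_\mu$ amplifies sampling error exponentially in $M$. The next theorem shows that this loss is avoidable. We write $P_I$ for the marginal of $P$ on the positions in $I$.

**Theorem 2.** *Let $\pi,\pi'$ be $K$-sparse and 2-scattered, and let $\mu,\mu'$ satisfy Assumption 1. Put $P=T_\mu\pi$, $P'=T_{\mu'}\pi'$ and*

$$\eta=\max_{|I|\le4K^2}\|P_I-P'_I\|_1 .$$

*Then $\|\pi-\pi'\|_1\le K^C\eta^{1/C}$. If $\pi$ is 3-scattered, then also $\|\mu-\mu'\|_\infty\le K^C\eta^{1/C}$.*

**Corollary 2.** *Under Assumption 1, $(K/\varepsilon)^{C}\log M$ samples suffice to recover a $K$-sparse, 2-scattered population to $\ell_1$ error $\varepsilon$, with probability $0.9$. If the population is 3-scattered, they also determine every $\mu_m^\natural$ to error $\varepsilon$.*

The proofs are in Sec. D. The main step shows that, if two sparse models nearly agree, the excess noise of either one is concentrated on polynomially many flip patterns. This excess can be absorbed into the populations. The remaining common noise is removed by the known-noise theory, and Lemma 1 then compares the two populations.

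## 5 The Computational Cost of Unknown Noise

The estimator behind Corollary 2 searches over all models. We now give a faster one. Let $L=\lfloor\log_2K\rfloor+1$, so that every marginal of $\pi^\natural$ on $L$ positions has a zero entry.

**Implementation.** The algorithm has three steps.

1. *Bracket the rates.* On any $L$ positions, lowering all the determinants $\mu_m$ below their true values gives the denoised marginal a negative entry. Find a rate vector that lies at this boundary on every set of $L$ positions. It is accurate at all but $2L$ positions.
2. *List the candidates.* For every way of changing $2L$ of these rates on a grid, run the known-noise algorithm. Retain the outputs that are $K$-sparse and 2-scattered.
3. *Select.* Choose a retained model that fits fresh samples. By Theorem 2, its parameters are close to the true ones.

**Theorem 3.** *Under Assumption 1, let $\pi^\natural$ be $K$-sparse and 2-scattered. In time $(MK/\varepsilon)^{O(\log K)}$, the algorithm returns a $K$-sparse $\widehat\pi$ and rates $\widehat\mu$ such that, with probability $0.9$:*

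*(a) $\|\widehat\pi-\pi^\natural\|_1\le\varepsilon$;*

*(b) $\|\widehat\mu-\mu^\natural\|_\infty\le\varepsilon$, if $\pi^\natural$ is 3-scattered.*

*Given a lower bound $w$ on the nonzero weights, it uses only $(MK/(\varepsilon w))^{C}$ samples.*

A *statistical-query* algorithm (Kearns, 1998) accesses $P$ by requesting expectations of $[-1,1]$-valued functions, each answered to within a tolerance $\tau$. The usual lower bound for product mixtures hides a parity among uniformly random bits. In model (1), those bits would need flip rate $1/2$, which Assumption 1 excludes. The next result holds at arbitrarily small constant noise.

**Theorem 4.** *Fix $p_0\in(0,1/2)$. There are $c,K_0>0$ such that the following holds for $K\ge K_0$ and $M\ge(\log_2K)^4$. Consider $K$-sparse, 3-scattered populations with nonzero weights at least $K^{-1/c}$ and flip rates at most $p_0$. If an algorithm recovers all of them to $\ell_1$ error $1/2$, with probability $2/3$, from $Q$ queries of tolerance $\tau$, then*

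$$Q/\tau^2\ \ge\ M^{c\log K}.$$

The proofs are in Secs. E and F. The hard instances are identifiable from polynomially many samples, and they are solvable in polynomial time once the rates are revealed. The difficulty comes entirely from not knowing the rates.

## 6 Conclusion

We carried volume regularization from crowdsourced classification to population recovery with unknown symmetric noise. Distances two and three are the exact thresholds for identifying the population and the rates. The sample complexity remains polynomial, while the exponent of the running time grows as $\log K$. Two qualifications apply. The lower bound is proved for statistical-query algorithms only. The time bound and the polynomial sample bound each hold for arbitrary weights, but we attain both with one algorithm only when the weights are at least inverse polynomial.

---

# Supplementary Material

## A Notation and Cited Results

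We take $K,M\ge2$ and $\varepsilon\le1/2$. The constant $C$ may increase from line to line. Running times count arithmetic operations. Products, quotients and inequalities between vectors are entrywise.

For $S\subseteq[M]$, let $\mu^S=\prod_{m\in S}\mu_m$ and $\chi_S(x)=(-1)^{\sum_{m\in S}x_m}$. The string $x\oplus S$ is $x$ with the bits in $S$ flipped. The permutation matrix $X_m$ flips bit $m$. A scalar subscript on $T$ denotes a constant vector.

The matrices $T_\mu$ are symmetric and preserve the sum of a vector's entries. They satisfy $T_\mu T_\rho=T_{\mu\rho}$ and $T_\mu\chi_S=\mu^S\chi_S$. On each of $\ell_1$, $\ell_2$ and $\ell_\infty$, the operator norm of $T_\mu$ is $\prod_m\max(1,\mu_m)$. For $\mu\le1$, it is doubly stochastic.

**Fact 1** (De et al., 2016). *For fixed $\mu_0$, there are a constant $C_0$ and an algorithm with the following guarantee. Given samples from $T_{\mu_0}\sigma$, where $\sigma$ is a $K$-sparse population, it outputs a sparse vector $\widehat\sigma$ with $\|\widehat\sigma-\sigma\|_\infty\le\varepsilon$, with probability $0.99$. Its time and sample size are at most $(MK/\varepsilon)^{C_0}$.*

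It follows that, for $K$-sparse populations $\sigma,\sigma'$ and any $\lambda\in[\mu_0,1]^M$,

$$\|\sigma-\sigma'\|_1\le6MK^2\,\|T_\lambda(\sigma-\sigma')\|_1^{1/C_0}. \tag{3}$$

To see this, let $\Delta=\|\sigma-\sigma'\|_\infty>0$. Run with accuracy $\Delta/3$, the algorithm distinguishes the two populations. Subadditivity of total variation over independent samples gives $\|T_{\mu_0}(\sigma-\sigma')\|_1\ge(\Delta/(3MK))^{C_0}$. Now use $T_{\mu_0}=T_{\mu_0/\lambda}T_\lambda$ and $\|\sigma-\sigma'\|_1\le2K\Delta$.

**Fact 2** (Hypothesis selection; Devroye & Lugosi, 2001; Daskalakis & Kamath, 2014). *Suppose that $n$ given distributions can be evaluated and sampled, and one is within $\eta$ of $P$ in $\ell_1$. Then one within $O(\eta)$ of $P$ can be selected with probability $0.99$, using $O(\eta^{-2}\log 2n)$ samples from $P$ and $\mathrm{poly}(n/\eta)$ operations, evaluations and draws.*

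## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Set $\theta_m=-\frac12\log\rho_m$ and $H=\sum_m\theta_mX_m$. On the vectors $(1,1)$ and $(1,-1)$, the matrix $A(\rho_m)$ has eigenvalues $1$ and $\rho_m$, while the bit flip has eigenvalues $1$ and $-1$. Therefore

$$T_\rho=\mathsf{vol}(\rho)^{1/2}e^{H}. \tag{4}$$

Since $v$ is 2-scattered, $v$ and $X_mv$ have disjoint supports. Hence $\langle v,Hv\rangle=0$. The matrix $H$ is symmetric, and $e^h\ge1+h$ with equality only at $h=0$. Thus $\langle v,e^Hv\rangle\ge\|v\|_2^2$, with equality only if $Hv=0$.

If $v$ is 3-scattered, the vectors $X_mv$ have pairwise disjoint supports, so

$$\|Hv\|_2=\|\theta\|_2\,\|v\|_2. \tag{5}$$

For $v\ne0$, equality in the lemma then forces $\theta=0$. ∎

### B.2 Analysis of the Criterion

Parseval's identity gives

$$\|T_\mu^{-1}P\|_2^2=2^{-M}\sum_S\langle\chi_S,P\rangle^2\exp\Big(-2\sum_{m\in S}\log\mu_m\Big).$$

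So $J$ is a log-sum-exp function of $\log\mu$ plus a linear one, and it is convex.

Put $\rho=\mu^\natural/\mu$ and $v=\mathsf{vol}(\rho)^{-1/2}T_\rho\pi^\natural$. Then $e^{J(\mu)}=\mathsf{vol}(\mu^\natural)\|v\|_2^2$. Lemma 1 says that $\langle\pi^\natural,v-\pi^\natural\rangle\ge0$. Consequently,

$$e^{J(\mu)-J(\mu^\natural)}=\frac{\|v\|_2^2}{\|\pi^\natural\|_2^2}\ \ge\ 1+\frac{\|v-\pi^\natural\|_2^2}{\|\pi^\natural\|_2^2}. \tag{6}$$

Thus $\mu^\natural$ is a minimizer, and every minimizer has $v=\pi^\natural$. Summing the entries gives $\mathsf{vol}(\rho)=1$, so $T_\mu^{-1}P=T_\rho\pi^\natural=\pi^\natural$.

Suppose that also $P=T_{\mu'}\pi'$ with $\pi'$ 2-scattered. The same argument makes $\mu'$ a minimizer, so $\pi'=\pi^\natural$. This proves (a). Every minimizer attains equality in Lemma 1, which proves (b). ∎

### B.3 Proof of Corollary 1

The empirical distribution $\widehat P$ of $N$ samples satisfies $\mathbb E\|\widehat P-P\|_2^2\le1/N$. On $[\mu_0,1]^M$, replacing $P$ by $\widehat P$ changes $e^{J/2}$ by at most $\mu_0^{-M}\|\widehat P-P\|_2$. By (6), $e^{J/2}\ge(\mu_0/2)^{M/2}$.

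Let $\gamma=\varepsilon^22^{-M}/400$. With $N=2^{O(M)}\gamma^{-2}$, the empirical criterion is within $\gamma$ of $J$ on this box, with probability $0.9$. As a function of $\log\mu$, it is convex and has partial derivatives in $[-1,1]$. The ellipsoid method therefore finds a $\gamma$-approximate minimizer $\widehat\mu$ in the stated time.

We have $J(\widehat\mu)-J(\mu^\natural)\le3\gamma$, so (6) gives $\|v-\pi^\natural\|_1\le\sqrt{6\gamma2^M}\le\varepsilon/8$. The vector $T_{\widehat\mu}^{-1}P$ is $v$ divided by the sum of its entries, so it is within $\varepsilon/2$ of $\pi^\natural$. The output $T_{\widehat\mu}^{-1}\widehat P$ differs from it by at most $2^{O(M)}\|\widehat P-P\|_2\le\varepsilon/2$. ∎

## C Proof of Proposition 1

(a) Let $x,x'\in\Gamma$ differ only at position $m$. Consider the point mass at $x$ with $\mu_m=u\in(0,1)$. It generates the same distribution as the weights $(1\pm u)/2$ on $x,x'$ with $\mu_m=1$.

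(b) Take the uniform distribution on two strings that differ exactly at $m$ and $m'$. Then $P$ depends on $\mu_m,\mu_{m'}$ only through their product.

(c) Let $\Gamma$ be the Reed–Muller code $\mathrm{RM}(j,2j)$, with $j\ge1$ and $2^j\ge d$. Its dual is $\mathrm{RM}(j-1,2j)$. Both codes have distance at least $d$ and contain the all-ones string, and their sizes differ (MacWilliams & Sloane, 1977). Define

$$R=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad A=\begin{bmatrix}4/7&0\\3/7&1\end{bmatrix},\qquad A'=\begin{bmatrix}1&2/5\\0&3/5\end{bmatrix}.$$

The matrix $R$ is the Hadamard transform followed by a bit flip. Hence $R^{\otimes M}\mathbf 1_\Gamma=|\Gamma|\,\mathbf 1_{\Gamma^\perp}$. Direct multiplication gives $A\,\mathrm{diag}(7,3)=A'\,\mathrm{diag}(2,5)\,R$. Set

$$\pi(x)\propto(3/7)^{|x|}\,\mathbf 1_\Gamma(x),\qquad \pi'(x)\propto(5/2)^{|x|}\,\mathbf 1_{\Gamma^\perp}(x).$$

Then $A^{\otimes M}\pi$ and $A'^{\otimes M}\pi'$ are proportional probability vectors, so they are equal. ∎

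## D Proof of Theorem 2

### D.1 Reducing the Dimension

Form a set $I$ of positions as follows. For each pair of strings in the support of $\pi$, include three positions where they differ, or two if their distance is two. Include two for each pair in the support of $\pi'$. Include one for each pair of distinct strings taken one from each support. Finally, include a position maximizing $|\mu_m-\mu'_m|$.

Then $|I|\le4K^2$. Projection onto $I$ preserves the scattering hypotheses, $\|\pi-\pi'\|_1$ and $\|\mu-\mu'\|_\infty$. We may therefore assume $M\le4K^2$ and $\|P-P'\|_1\le\eta$. We may also assume that $\eta$ is below any fixed inverse power of $K$, since the theorem otherwise holds by enlarging $C$.

Put $\lambda=\max(\mu,\mu')$, $a=\mu/\lambda$ and $b=\mu'/\lambda$. These vectors lie in $[\mu_0,1]^M$, and

$$P=T_\lambda(T_a\pi),\qquad P'=T_\lambda(T_b\pi').$$

### D.2 Sparsity of the Excess Noise

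Let $B=\{m:\mu_m<\mu'_m\}$. The channel $T_a$ flips a random set $Z\subseteq B$, which contains each $m$ independently with probability $z_m=(1-a_m)/2$. Recall that $2^L>K$, and set

$$\kappa=K(K+1)\mu_0^{-4L}\eta<1.$$

Call $S\subseteq B$ *heavy* if $|S|\le2L$ and $z^S>\kappa$. The empty set is heavy, and subsets of heavy sets are heavy.

**Lemma 2.** *There are at most $2LK$ heavy sets, and all have size less than $2L$. Moreover, $\Pr(Z\text{ is not heavy})\le2LKM\kappa$.*

*Proof.* We first show that at most $K$ heavy sets have any given size. We use a polynomial that vanishes on a sparse support, as in Diakonikolas & Kane (2020).

Suppose that $S_0,\dots,S_K$ are distinct heavy sets of equal size. By counting dimensions, some $f=\sum_jc_j\chi_{S_j}$ with $\sum_jc_j^2=1$ vanishes on the support of $\pi'$. The function $f^2$ is a combination of characters $\chi_S$ with $S\subseteq B$ and $|S|\le4L$. Its coefficients have absolute sum at most $K+1$. For $S\subseteq B$,

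$$\langle\chi_S,P-P'\rangle=(\mu')^S\,\langle\chi_S,T_a\pi-\pi'\rangle .$$

Since $\langle f^2,\pi'\rangle=0$, we obtain

$$\langle f^2,T_a\pi\rangle\le(K+1)\mu_0^{-4L}\eta=\kappa/K. \tag{7}$$

For a lower bound, choose $x$ with $\pi(x)\ge1/K$. Let $\xi_m$ be $\chi_{\{m\}}(x\oplus Z)$ minus its mean. These variables are independent, with variances $1-a_m^2\ge z_m$. Expand $f(x\oplus Z)$ in the orthogonal products $\xi^S$. Because all the $S_j$ have the same size, the coefficient of $\xi^{S_j}$ is $c_j$. Thus

$$\langle f^2,T_a\pi\rangle\ge\frac1K\,\mathbb E f(x\oplus Z)^2\ge\frac1K\sum_jc_j^2z^{S_j}>\frac\kappa K,$$

which contradicts (7).

A heavy set of size $2L$ would have $\binom{2L}{L}\ge2^L>K$ heavy subsets of size $L$. So all heavy sets have size less than $2L$, and there are at most $2LK$ of them.

If $Z$ is not heavy, add its elements one at a time to the empty set. This yields a heavy $S$ and a position $m$ such that $S\cup\{m\}\subseteq Z$ is not heavy. That set has size at most $2L$, so $Z$ contains it with probability at most $\kappa$. A union bound over $(S,m)$ completes the proof. ∎

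### D.3 Removing the Common Noise

By Lemma 2, $Z$ is heavy except with probability $\eta_1\le K^C\eta\le1/2$. This has two consequences.

**The excess noise is well conditioned.** The variance of $|Z|$ is at most its mean, and $\Pr(|Z|<2L)\ge1/2$. Chebyshev's inequality gives $\sum_mz_m\le4L+16$. Since $\log(1/a_m)\le2z_m/\mu_0$, and symmetrically for $b$,

$$\mathsf{vol}(a)\ge K^{-C},\qquad\mathsf{vol}(b)\ge K^{-C}. \tag{8}$$

**The partly corrupted populations are nearly sparse.** Let $\sigma$ be the law of $x\oplus Z$, where $x\sim\pi$ and $Z$ is conditioned to be heavy. It is $2LK^2$-sparse and within $2\eta_1$ of $T_a\pi$ in $\ell_1$. Define $\sigma'$ symmetrically for $T_b\pi'$. Then $\|T_\lambda(\sigma-\sigma')\|_1\le K^C\eta$. Applying (3) with sparsity $2LK^2$ gives

$$\|T_a\pi-T_b\pi'\|_1\le K^C\eta^{1/C}. \tag{9}$$

### D.4 Putting Together

Let $\rho=a/b=\mu/\mu'$ and $s=\mathsf{vol}(\rho)^{1/2}$. By (8), $K^{-C}\le s\le K^C$, and both $T_a^{-1}$ and $T_b^{-1}$ have norm at most $K^C$. Hence (9) gives some $\zeta\le K^C\eta^{1/C}$ with

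$$\|T_\rho\pi-\pi'\|_2\le\zeta,\qquad\|T_{1/\rho}\pi'-\pi\|_2\le\zeta .$$

Applying Lemma 1 to each population yields

$$\langle\pi,\pi'\rangle\ge s\|\pi\|_2^2-\zeta,\qquad\langle\pi,\pi'\rangle\ge s^{-1}\|\pi'\|_2^2-\zeta .$$

Add these inequalities and multiply by $s$ to obtain

$$\|s\pi-\pi'\|_2^2\le2s\zeta. \tag{10}$$

The vector $s\pi-\pi'$ is $2K$-sparse, so its $\ell_1$ norm is at most $2\sqrt{Ks\zeta}$. Its entries sum to $s-1$. Therefore $\|\pi-\pi'\|_1\le4\sqrt{Ks\zeta}$, which is the first claim.

For the second claim, take $\theta$ and $H$ as in (4). By (10),

$$\|e^H\pi-\pi\|_2\le s^{-1}\big(\zeta+\sqrt{2s\zeta}\big).$$

By (8), $\|H\|\le\|\theta\|_1\le C\log K$. Every eigenvalue $h$ of $H$ thus satisfies $|h|\le K^C|e^h-1|$. It follows that $\|H\pi\|_2\le K^C\eta^{1/C}$. If $\pi$ is 3-scattered, (5) gives $\|\theta\|_2\le\sqrt K\,\|H\pi\|_2$. Finally, $|\mu_m-\mu_m'|\le|\log\rho_m|=2|\theta_m|$. ∎

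### D.5 Proof of Corollary 2

Fix $\eta\in(0,1/2)$. For each $I$ with $|I|\le4K^2$, enumerate the supports and round the weights and rates. This gives an $\eta$-net, in $\ell_1$, of all possible marginals on $I$. Its logarithmic size is $\mathrm{poly}(K)\log(1/\eta)$.

Let $\mathcal E$ consist of the events $\{y:F(y_I)>F'(y_I)\}$, over all such $I$ and all pairs $F,F'$ in its net. Then $\log|\mathcal E|\le\mathrm{poly}(K)\log(M/\eta)$. By Hoeffding's inequality, $O(\eta^{-2}\log|\mathcal E|)$ samples estimate the probabilities of all these events to within $\eta$, with probability $0.9$.

Output any $K$-sparse, 2-scattered model satisfying Assumption 1 that matches the estimates to within $\eta$. The true model qualifies. If $P'$ is the distribution of the output model, then $P$ and $P'$ differ by at most $2\eta$ on every event in $\mathcal E$. Using the event defined by the net points nearest to $P_I$ and $P_I'$ gives $\|P_I-P_I'\|_1\le8\eta$. Take $\eta=(\varepsilon/K)^C$ and apply Theorem 2. ∎

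## E Proof of Theorem 3

Let $\eta=(\varepsilon/K)^C$, with $C$ large enough that an $\ell_1$ error of $O(\eta)$ in Fact 2 gives parameter error $\varepsilon$ in Theorem 2. Let $N_1$ be the sample size in Fact 1 for accuracy $\eta'=\eta/(8K)$. Put

$$\tau=\min\Big\{\frac{\eta}{4M},\frac1{100MN_1}\Big\},\qquad\delta=\frac{\tau}{50M},\qquad q=\frac{1-e^{-\delta}}2,\qquad\gamma_0=\max\{q^L,qw\}.$$

If no weight bound is given, set $w=0$. Both $1/\tau$ and $1/q$ are at most $(MK/\varepsilon)^C$.

**The grid.** Draw $u$ uniformly from $[0,\tau)$. For an integer vector $c$, define $\mu(c)_m=e^{u-c_m\tau}$. Let $G=\lceil\tau^{-1}\log(1/\mu_0)\rceil$. There is a unique $c^\natural\in\{0,\dots,G\}^M$ with

$$\mu(c^\natural+1)<\mu^\natural\le\mu(c^\natural).$$

By a union bound over positions, $\mu^\natural\ge e^\delta\mu(c^\natural+1)$ with probability at least $1-M\delta/\tau=0.98$. Assume that this holds.

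**The nonnegativity test.** As in Gemelos et al. (2006), a channel is ruled out if inverting it produces negative mass. For a set $U$ of $L$ positions and $c\in\{0,\dots,G+1\}^U$, let $h_U(c)$ be the smallest entry of

$$T_{\mu(c)}^{-1}P_U=T_{\mu^\natural/\mu(c)}\,\pi^\natural_U ,$$

where all rate vectors are restricted to $U$.

**Lemma 3.** *If $c\le c^\natural$ on $U$, then $h_U(c)\ge0$. If $c\ge c^\natural+1$ on $U$, then $h_U(c)\le-\gamma_0$.*

*Proof.* In the first case, $T_{\mu^\natural/\mu(c)}$ is stochastic.

In the second case, let $g=T_{e^\delta}\pi_U^\natural$ and $\gamma=-\min_xg(x)$. The vector $g$ is the image of $T_{\mu^\natural/\mu(c)}\pi^\natural_U$ under a doubly stochastic matrix, so $h_U(c)\le-\gamma$. Write $T=T_{e^{-\delta}}$, which flips each bit with probability $q$. Then

$$g+\gamma\mathbf 1\ge0,\qquad T(g+\gamma\mathbf 1)=\pi_U^\natural+\gamma\mathbf 1 .$$

Since $2^L>K$, there are adjacent strings $z,x$ with $\pi^\natural_U(z)=0<\pi_U^\natural(x)$. Evaluating at $z$ shows that $\gamma\ge0$. All entries of $T$ are at least $q^L$, and the entries of $g+\gamma\mathbf 1$ sum to at least one. Hence $\gamma\ge q^L$. Also, row $z$ of $T$ is at least $q$ times row $x$. Hence $\gamma\ge q\,\pi_U^\natural(x)\ge qw$. ∎

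On $L$ positions, $T_{\mu(c)}^{-1}$ has norm at most $(2/\mu_0)^L\le K^C$. Estimate the at most $(2M)^L$ marginal probabilities from $K^C\gamma_0^{-2}\log M$ samples. With probability $0.99$, this determines every $h_U(c)$ to within $\gamma_0/3$. Say that $c$ *passes* on $U$ if the estimate is at least $-\gamma_0/2$.

**Step 1.** Call $c\in\{0,\dots,G\}^m$ *consistent* if, on every set $U\subseteq[m]$ of size $L$, the vector $c$ passes and $c+1$ does not. By Lemma 3, every prefix of $c^\natural$ is consistent.

A consistent $c$ exceeds $c^\natural$ at fewer than $L$ positions, because it would fail on $L$ such positions. It is below $c^\natural$ at fewer than $L$ positions, because $c+1$ would pass on $L$ such positions. So it differs from the prefix of $c^\natural$ in at most $2L-2$ positions.

We find a consistent vector by iterative compression (Reed et al., 2004). Given one of length $m-1$, append a zero and search all vectors that differ from the result in at most $2L$ positions. The search includes the prefix of $c^\natural$, so it finds a consistent vector of length $m$.

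After $M$ rounds, list all vectors that differ from the last one in at most $2L$ positions. This list contains $c^\natural$. Its size and the cost of the searches are $(MG)^{O(L)}$.

**Step 2.** Draw one fresh sample of size $N_1$. For each listed $c$, let $\widetilde\mu$ be $\mu(c)$ clipped to $[\mu_0,1]$. Pass the sample through $T_{\mu_0/\widetilde\mu}$ and run the algorithm of Fact 1, stopping at its time bound. Delete the estimates that are at most $\eta'$ and normalize the rest. Retain the result $\widetilde\pi$, paired with $\widetilde\mu$, if it is a $K$-sparse, 2-scattered population.

For $c=c^\natural$, we have $\mu^\natural\le\widetilde\mu\le e^\tau\mu^\natural$. The processed sample is then within $N_1M\tau\le0.01$, in total variation, of a sample from $T_{\mu_0}\pi^\natural$. So this run succeeds with probability at least $0.98$. In that event, the support of $\widetilde\pi$ lies in that of $\pi^\natural$, and $\|\widetilde\pi-\pi^\natural\|_1\le4K\eta'$. The candidate is retained, and

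$$\|T_{\widetilde\mu}\widetilde\pi-P\|_1\le4K\eta'+M\tau\le\eta .$$

**Step 3.** Apply Fact 2 to the retained models, using fresh samples. The selected model is within $O(\eta)$ of $P$, so Theorem 2 gives (a) and (b).

**Putting Together.** The failure probabilities sum to less than $0.1$. Since $\gamma_0\ge q^L$, the total time is $(MK/\varepsilon)^{O(\log K)}$. Steps 2 and 3 use polynomially many samples. When $w>0$, so does Step 1, because $\gamma_0\ge qw$. ∎

## F Proof of Theorem 4

We hide a moment-matching distribution on a few positions, following Diakonikolas et al. (2022), and use the orthogonality argument of Blum et al. (1994). The additional requirement is that the hidden distribution be both biased and 3-scattered.

Let $p=p_0/2$. Let $r$ be the largest integer of the form $2^j-1$ with $r\le\log_2K$. Let $\Gamma$ be the Hamming code of length $r$, and let $\beta$ be the product Bernoulli($p$) distribution on $\{0,1\}^r$.

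**Lemma 4.** *There is $\alpha=\alpha(p)>0$ such that, for large $r$ and $t=\lfloor\alpha r\rfloor$, some distribution $\sigma$ on $\Gamma$ has the same marginals as $\beta$ on every $t$ positions. Moreover, for all $x\in\Gamma$,*

$$\tfrac12(r+1)\beta(x)\le\sigma(x)\le\tfrac32(r+1)\beta(x).$$

*Proof.* The dual code has $r$ nonzero words, each of weight $(r+1)/2$, and $(r+1)\mathbf 1_\Gamma=\sum_{W\in\Gamma^\perp}\chi_W$. The functions

$$\phi_S(x)=\prod_{m\in S}\frac{x_m-p}{\sqrt{p(1-p)}}$$

are orthonormal under $\beta$ and satisfy $|\phi_S|\le p^{-|S|/2}$. For $|S|,|S'|\le t$, define the matrix

$$V_{S,S'}=\mathbb E_\beta\big[(r+1)\mathbf 1_\Gamma\,\phi_S\phi_{S'}\big].$$

The word $W=0$ contributes the identity matrix. For $W\ne0$, each position of $W$ outside $S\cup S'$ contributes a factor $1-2p$. The remaining factor is at most $\mathbb E_\beta|\phi_S\phi_{S'}|\le1$ in absolute value. So $V$ differs from the identity, in $\ell_1$ operator norm, by at most

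$$\omega=(er/t)^t\,r\,(1-2p)^{r/2-2t}.$$

For small enough $\alpha$, the quantity $\omega p^{-t/2}$ tends to zero exponentially in $r$. Take $r$ so large that it is at most $1/4$.

The system $Va=e_\varnothing$ then has a solution with $\|a-e_\varnothing\|_1\le2\omega$. The function $f=\sum_Sa_S\phi_S$ satisfies $|f-1|\le1/2$. Put $\sigma=(r+1)\mathbf 1_\Gamma f\beta$. The equations say that $\sigma$ has total mass one and that $\mathbb E_\sigma\phi_S=0$ for $1\le|S|\le t$. These conditions give the required marginals. ∎

**The instances.** Greedy selection gives a family $\mathcal R$ of $r$-subsets of $[M]$, any two sharing at most $t$ positions, with

$$|\mathcal R|\ge\binom{M}{t+1}\Big/\binom{r}{t+1}^2\ge(M/r^2)^{t+1}\ge M^{(t+1)/2}.$$

For $R\in\mathcal R$, let $\pi_R$ place a sample from $\sigma$ on $R$ and zeros elsewhere. This population is $K$-sparse and 3-scattered. Its nonzero weights are at least $p^r\ge K^{-\log_2(1/p)}$. Use flip rate $p$ on $R$ and $\bar p=2p(1-p)\le p_0$ elsewhere. Call the observed distribution $P_R$.

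For $R\neq R'$, any string in both supports vanishes outside $R\cap R'$. Under either population, such strings have mass at most $\frac32(r+1)(1-p)^{r-t}$, which is below $1/2$ for large $r$. Hence $\|\pi_R-\pi_{R'}\|_1>1$, and no output is correct for two instances.

**Orthogonality.** Let $P_0$ be the product Bernoulli($\bar p$) distribution, and let $F_R=P_R/P_0-1$. Flipping a Bernoulli($p$) bit with probability $p$ gives a Bernoulli($\bar p$) bit. By Lemma 4, $F_R$ depends only on the positions in $R$, and it has conditional mean zero under $P_0$ given any $t$ of them. Conditioning on $R\cap R'$ therefore shows that $\mathbb E_{P_0}[F_RF_{R'}]=0$. The lemma also gives $P_R\le\frac32(r+1)P_0$, so $\mathbb E_{P_0}F_R^2\le2(r+1)$.

For any query $\psi$ with values in $[-1,1]$, Bessel's inequality yields

$$\sum_{R\in\mathcal R}\big(\mathbb E_{P_R}\psi-\mathbb E_{P_0}\psi\big)^2\le2(r+1).$$

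**Putting Together.** Let the oracle answer $\mathbb E_{P_0}\psi$ whenever that answer is within tolerance. Fix the algorithm's randomness, and consider its run when every answer is $\mathbb E_{P_0}\psi$. All but $2(r+1)Q/\tau^2$ of the instances produce this same run. Its output is correct for at most one of them. Averaging over the randomness gives

$$1+2(r+1)Q/\tau^2\ \ge\ \tfrac23|\mathcal R|\ \ge\ \tfrac23M^{(t+1)/2}.$$

Since $t+1\ge\alpha r\ge\alpha(\log_2K-1)/2$, the theorem follows for small enough $c$ and large enough $K_0$. ∎
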